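# THE EFFICIENCY OF POLYNOMIAL–TRIGONOMETRIC REGRESSION WITH MANY TERMS AND CORRELATED ERRORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let a curve be observed at $n$ equally spaced points, with stationary errors whose spectral density is continuous and positive. We compare ordinary with generalized least squares for regression on $p$ polynomial and trigonometric terms. For a fixed model the two are asymptotically equivalent by a theorem of Grenander and Rosenblatt, but smoothing requires $p$ to grow. When $\limsup p/n<1$, we show that the equivalence holds uniformly over linear functions of the coefficients, for every such spectrum, if and only if the leverage $h$ of the first observation tends to zero. When $p=o(n)$ we determine all the relative efficiencies asymptotically, whatever the size of $h$. They occur in pairs, and the $j$th smallest pair is asymptotically at least $1-r_j^2$, where $r_j$ is the $j$th canonical correlation between the past and the future of the errors. These bounds are attained as $h\to1$. For the Eubank–Speckman estimator with degree $d$ and $\lambda$ harmonics, $d+\lambda=o(n)$, the transition occurs when $d(d+\lambda)$ is of order $n$. We also give finite sample bounds that are free of $p$ and of the frequencies, including one for long memory errors with completely monotone covariances.

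Keywords: Best linear unbiased estimation; Boundary effects; Canonical correlation; Leverage; Stationary errors

## 1. INTRODUCTION

Much of the appeal of a series smoother is that it can be fitted by ordinary least squares. Eubank and Speckman (1987) showed that this convenience need cost nothing in rate of convergence. Their polynomial–trigonometric regression (PTR) estimator uses a polynomial of degree $d$ to remove the boundary bias from a fit with $\lambda$ harmonics. Their theory is for uncorrelated errors, while their examples are a time series of voltages and a column of adjacent field plots. For such data one would like to know what is lost by ignoring correlation. In this paper we show that the loss is also a boundary effect, and we evaluate it.

Consider the model

$$y_t=\mu_t+\epsilon_t,\qquad t=0,\dots,n-1, \tag{1.1}$$

where the errors are stationary, with mean zero and covariances $\gamma_k=(2\pi)^{-1}\int_{-\pi}^{\pi}e^{ik\theta}f(\theta)\,d\theta$. Suppose that $f$ is continuous and positive. Grenander (1954) and Grenander and Rosenblatt (1957) proved that least squares on a *fixed* set of polynomial and trigonometric terms is then asymptotically as efficient as the best linear unbiased estimator (BLUE), which requires knowledge of $f$. Chipman (1979) gave a sharp finite sample bound for a linear trend with first order autoregressive errors. Yajima (1988) showed that efficiency fails for polynomial trends under long memory.

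These results do not cover smoothing, where both the number of terms and their frequencies change with $n$. The field trial of Eubank and Speckman, for instance, has 19 smoothing terms and 36 plots. Bounds for any number of regressors are given by Watson (1967), Bloomfield and Watson (1975) and Knott (1975). They describe the worst of all design matrices, and they allow the ratio of generalized variances to grow exponentially with the number of terms.

In the next section we show that polynomial and trigonometric regressors behave very differently. For smooth positive $f$ the ratio of generalized variances has a bound depending on $f$ alone (Theorem 1). Unless the model is nearly saturated, the Grenander–Rosenblatt theorem extends exactly when the end leverage vanishes (Theorem 2). Our main result, Theorem 3, gives every relative efficiency when the number of terms is $o(n)$. It identifies the worst case with the canonical correlations of past and future, studied by Jewell and Bloomfield (1983). Theorem 4 locates the transition for the PTR estimator and gives its form.

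The closest mathematical work known to us concerns Toeplitz determinants. Böttcher (2014) treats compressions of Toeplitz operators to model spaces, which in our language includes regression on decaying exponentials over a half line. The operator $I+BB'$ below occurs in his determinant formula. Duits and Kozhan (2019) show that a Szegő limit relative to a varying weight depends only on a few recurrence coefficients of that weight, and our Lemma 3 is in the same spirit. Our regressors do not decay, and our sample has two ends. We separate the ends by an exact identity, Lemma 2(ii), which holds for every choice of frequencies.

Long memory errors are treated in Section 3, and Section 4 contains our conclusions. The supporting lemmas are in the Appendix.

## 2. EFFICIENCY OF POLYNOMIAL–TRIGONOMETRIC REGRESSION

Choose finitely many frequencies $\omega\in[0,\pi]$, with multiplicities $m_\omega$, and regress on

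$$t^j\cos\omega t,\qquad t^j\sin\omega t,\qquad 0\le j<m_\omega, \tag{2.1}$$

omitting the sines when $\omega$ is $0$ or $\pi$. We call this a PT model, and assume that its number of terms $p$ satisfies $1\le p<n$. The model may vary arbitrarily with $n$. The PTR estimator has $m_0=d+1$ and the simple frequencies $2\pi k/n$, $k=1,\dots,\lambda$, so that $p=2\lambda+d+1$.

Let $V\subset\mathbb R^n$ be the span of (2.1) and $W$ its orthogonal complement. Write $H$ and $Q$ for the projections onto $V$ and $W$, and $h=H_{00}$ for the end leverage. With $\Sigma=(\gamma_{s-t})$, the least squares and generalized least squares fits have covariances $C_L=H\Sigma H$ and $C_B=(H\Sigma^{-1}H)^{-1}$, regarded as operators on $V$. Denote the eigenvalues of $C_B^{-1}C_L$ by

$$1+\eta_1\ge\dots\ge1+\eta_p\ge1,$$

and put $\eta_j=0$ for $j>p$. The numbers $(1+\eta_j)^{-1}$ are the relative efficiencies. Thus $1+\eta_1$ is the largest ratio of least squares variance to BLUE variance over all linear functions of the coefficients, and $\prod_j(1+\eta_j)$ is the ratio of generalized variances.

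The formula for a partitioned inverse gives

$$E:=C_L-C_B=H\Sigma Q(Q\Sigma Q)^{-1}Q\Sigma H, \tag{2.2}$$

the inverse being taken on $W$. Hence $1+\eta_j=(1-\rho_j^2)^{-1}$, where the $\rho_j$ are the canonical correlations between the fitted values and the residuals (Bartmann and Bloomfield (1981)). If $s_j$ is the $j$th singular value of $H\Sigma Q$, then (2.2) also gives

$$s_j/\max f\le\eta_j^{1/2}\le s_j/\min f. \tag{2.3}$$

Both $C_L$ and $C_B$ are monotone and homogeneous in $\Sigma$. For two spectral densities we therefore have

$$|\log(1+\eta_j(f))-\log(1+\eta_j(g))|\le2\sup|\log(f/g)|. \tag{2.4}$$

Throughout this section $f$ is continuous and positive and does not depend on $n$.

In the proofs a sequence $(x_t)\in\ell_2(\mathbb Z)$ is identified with the function $\sum x_tz^t$, $z=e^{i\theta}$, so that multiplication by $z$ is the shift. Let $\Pi$ and $P_+$ project onto the coordinates $0\le t<n$ and $t\ge0$ respectively. Matrices of order $n$ are extended by zeros, so $\Sigma=\Pi f\Pi$ and $H+Q=\Pi$. The reflection $(Rx)_t=x_{n-1-t}$ commutes with $H$, $Q$ and $f$. We write $a\otimes b$ for the map $x\mapsto\langle b,x\rangle a$. Finally, with $e_t$ the coordinate vectors, set

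$$F=Qe_0/\sqrt{1-h},\qquad G=RF,\qquad \alpha=\langle zG,F\rangle,\qquad D=HzG. \tag{2.5}$$

The unit vectors $F$ and $G$ define the first and last standardized residuals.

### 2.1 FINITE SAMPLE PROPERTIES

By an ARMA$(k,k)$ density we mean a ratio of two positive cosine polynomials of degree at most $k$. Let $\delta_k$ be the infimum of $\sup|\log(f/g)|$ over all such densities $g$.

**Theorem 1.** For every $n$ and every PT model,

(i) $\eta_{2k+1}\le\sinh^2\delta_k$ for $k=0,1,\dots$;

(ii) $\sum_j\eta_j^{1/2}\le2\sqrt h\,\sum_{k\ge1}k|\gamma_k|/\min f$.

The case $k=0$ of (i) is the Kantorovich bound, which holds for any design. For ARMA$(k,k)$ errors, (i) says that least squares is exactly efficient in all but $2k$ directions, however many terms are fitted. In general $\delta_k\to0$. If $f$ is Hölder continuous of order greater than $1/2$, Jackson's theorem gives $\sum\delta_k^2<\infty$, and $\prod(1+\eta_j)$ is bounded over all $n$ and all PT models.

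There is also a consequence for smoothing, where $\mu$ need not lie in $V$. Let $R_L$ and $R_B$ be the risks $n^{-1}\mathrm E\|\hat\mu-\mu\|^2$ of the ordinary and generalized fits. The ordinary fit has the smaller bias, so for every $\mu$

$$R_L-R_B\le n^{-1}\operatorname{tr}E\le n^{-1}\|\Sigma\|\sum_j\rho_j^2. \tag{2.6}$$

By (i) this is at most $2n^{-1}\max f\sum\delta_k^2$. When the sum is finite, ignoring the correlation costs no more than fitting a bounded number of extra terms.

**Proof.** If $|\log(f/g)|\le\delta$, then $e^{-\delta}\Sigma_g\le\Sigma\le e^{\delta}\Sigma_g$, where $\Sigma_g=\Pi g\Pi$. Thus (i) follows from Lemma 1.

For (ii), let $S=\Pi z\Pi$. By Lemma 2(iii), $HSQ$ has trace norm at most $\sqrt h$. The identity

$$HS^kQ=(HSH)(HS^{k-1}Q)+(HSQ)(QS^{k-1}Q)$$

shows inductively that $HS^kQ$ has trace norm at most $k\sqrt h$. By reflection the same holds for the transpose $S'$ in place of $S$. Now use $\Sigma=\gamma_0\Pi+\sum_{k\ge1}\gamma_k(S^k+S'^k)$ and (2.3). □

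### 2.2 ASYMPTOTIC PROPERTIES

We first determine how far the Grenander–Rosenblatt theorem extends.

**Theorem 2.** Consider PT models with $\limsup p/n<1$. Then $\eta_1\to0$ for every continuous positive $f$ if and only if $h\to0$.

By Lemma 2(i), the largest leverage lies between $h$ and $2h$. The condition for efficiency is therefore the same as Huber's (1973) condition for asymptotic normality under independent errors.

Some restriction on $p/n$ is needed. For polynomial regression with $p=n-1$, the space $W$ is spanned by $w=(1-z)^{n-1}$, and $\|fw-f(\pi)w\|=o(\|w\|)$. Hence $\eta_1\to0$, although $h\ge p/(2n)$.

**Proof.** Sufficiency follows from Theorem 1(ii) when $f$ is a cosine polynomial, and then from (2.4) for general $f$.

For necessity take $f=3+2\cos\theta$. By Lemma 2(iii) and reflection,

$$H\Sigma Q=D\otimes G+RD\otimes F,$$

and this tends to zero by (2.3). Applying it to $G-\langle F,G\rangle F$ gives $(1-\langle F,G\rangle^2)D\to0$. By Lemma 2(ii), both $\langle F,G\rangle^2$ and $\alpha^2$ are eventually bounded away from one. So $D\to0$, and Lemma 2(iii) gives $h-\alpha^2\to0$ and $\alpha^2(1-h)\to0$. The first relation keeps $h$ away from one. The second then gives $\alpha\to0$, and hence $h\to0$. □

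To describe what happens when $h$ is not small, write $f=|\psi|^2$, where $\psi(z)=\sum_{k\ge0}\psi_kz^k$, $\psi_0>0$, is the transfer function of the Wold representation with unit innovation variance. Both $\psi$ and $1/\psi$ are bounded and analytic in the unit disc. With $\psi_k=0$ for $k<0$, define matrices indexed by $s,t\ge0$:

$$\Psi=(\psi_{s-t}),\qquad K=(\psi_{s+t+1}),\qquad B=\Psi^{-1}K.$$

The best linear prediction of $(\epsilon_0,\epsilon_1,\dots)$ from $(\epsilon_{-1},\epsilon_{-2},\dots)$ has covariance $KK'$, and its error has covariance $\Psi\Psi'$. The operator $B$ is compact, as shown in Step 3 below. The eigenvalues of $B'B$ are therefore $r_j^2/(1-r_j^2)$, where $1>r_1\ge r_2\ge\cdots$ are the canonical correlations of past and future. Let $c_k$ denote the Fourier coefficients of $\log f$.

**Theorem 3.** Consider PT models with $p/n\to0$, and let $\xi_1\ge\xi_2\ge\cdots$ be the eigenvalues of $B'HB$. Then

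$$\sup_j\,\{|\eta_{2j-1}-\xi_j|+|\eta_{2j}-\xi_j|\}\to0. \tag{2.7}$$

In particular:

(i) $\limsup(1+\eta_{2j-1})\le(1-r_j^2)^{-1}$ for each $j$. If $h\to1$, then $1+\eta_{2j-1}$ and $1+\eta_{2j}$ both converge to this bound.

(ii) If $f$ is not constant, then $\eta_1\to0$ if and only if $h\to0$.

(iii) If $\sum\delta_k^2<\infty$, then $\limsup\prod_j(1+\eta_j)\le\exp(2\sum_{k\ge1}kc_k^2)$, with convergence to this bound if $h\to1$.

In (2.7) the errors enter only through $B$. Since $B$ is compact, the design enters only through the corner of the hat matrix. Each eigenvalue appears twice, once for each end of the sample. By (ii), efficiency under one correlated spectrum implies efficiency under all continuous positive spectra. For Gaussian errors, (iii) says that the mutual information between the fit and the residuals is asymptotically at most twice that between past and future.

**Proof.** Call a bounded sequence of vectors $x$, indexed by $n$, *left-sided* if $\sum_{t>cn}x_t^2\to0$ for every $c>0$. By Lemma 2(ii) and Markov's inequality, $F$ is left-sided. The property is preserved by $P_+$ and by multiplication by a fixed function with absolutely summable coefficients. If $x$ and $y$ are left-sided, then $\Pi x=P_+x+o(1)$ and $\langle x,Ry\rangle\to0$. For vectors and operators, $o(1)$ refers to the norm.

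In Steps 1 and 2 we take $f$ to be a cosine polynomial of degree $q$. Then $\psi$ is a polynomial of degree $q$, $1/\psi$ has absolutely summable coefficients, and only the first $q$ columns of $B$ can be nonzero. Write $\bar\psi(z)=\psi(1/z)$, and for $0\le k<q$ decompose

$$z^k\bar\psi=a_k+b_k,\qquad a_k=\sum_{j=0}^k\psi_jz^{k-j},\qquad b_k=\sum_{s\ge0}K_{sk}z^{-s-1}.$$

*Step 1: the excess covariance.* Put $w_k=Q(z^kF/\psi)$ for $0\le k<q$. By Lemma 3,

$$w_k=z^kF/\psi+o(1),\qquad fw_k=z^k\bar\psi F+o(1),\qquad Qfw_k=a_kF+o(1). \tag{2.8}$$

Hence $\langle fw_k,w_l\rangle=\langle z^kF,z^lF\rangle+o(1)\to1_{\{k=l\}}$, and $\langle fw_k,Rw_l\rangle\to0$. The $2q$ vectors $w_k,Rw_k$ of $W$ are thus asymptotically orthonormal in the inner product given by $\Sigma$.

Let $w\in W$ be a unit vector that is $\Sigma$-orthogonal to all of them. The following estimates are uniform in $w$. By (2.8), $\langle w,a_kF\rangle=o(1)$ for $0\le k<q$. These relations are triangular with diagonal $\psi_0$, so $\langle w,z^kF\rangle=o(1)$ for the same $k$. By reflection, $\langle z^kw,G\rangle=o(1)$ as well. Since $z$ maps $W\ominus G$ into $W$ by (A.1), induction shows that $z^kw$ is within $o(1)$ of $W$ for $0\le k\le q$. Reflection gives the same for $-q\le k\le0$. Therefore $Hfw=o(1)$.

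By (2.2), $E=\sum_i(Hfu_i)\otimes(Hfu_i)$ for any $\Sigma$-orthonormal basis $(u_i)$ of $W$. The last two paragraphs now give

$$E=\sum_{k<q}(x_k\otimes x_k+Rx_k\otimes Rx_k)+o(1),\qquad x_k=Hfw_k. \tag{2.9}$$

Since $H=\Pi-Q$, it follows from (2.8) that $x_k=P_+(b_kF)+o(1)$.

*Step 2: the eigenvalues.* The nonzero $\eta_j$ are the nonzero eigenvalues of $\Sigma^{-1/2}E\Sigma^{-1/2}$. By (2.9), it suffices to find the Gram matrix of the $x_k$ and $Rx_k$ with respect to $\Sigma^{-1}$.

On the half line, $P_+fP_+=\Psi'\Psi$. Define

$$g_k=\Psi'^{-1}P_+(b_kF)=P_+(b_kF/\bar\psi)=\sum_{s\ge0}B_{sk}\,P_+(z^{-s-1}F).$$

The vector $\Psi^{-1}g_k$ is left-sided, and $P_+fP_+$ maps it to $P_+(b_kF)$. Thus $\Sigma\Psi^{-1}g_k=x_k+o(1)$, and so $\Sigma^{-1}x_k=\Psi^{-1}g_k+o(1)$. Consequently

$$\langle\Sigma^{-1}x_k,Rx_l\rangle=o(1),\qquad\langle\Sigma^{-1}x_k,x_l\rangle=\langle g_k,g_l\rangle+o(1).$$

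For fixed $s,t\ge0$, Lemma 3 and Lemma 2(i) give

$$\langle P_+z^{-s-1}F,\,P_+z^{-t-1}F\rangle=\langle z^{-s}F,z^{-t}F\rangle-\sum_{i\ge0}F_{s-i}F_{t-i}=H_{st}+o(1),$$

because every fixed coordinate of $G$ tends to zero. The columns of $B$ are absolutely summable, so $\langle g_k,g_l\rangle=(B'HB)_{kl}+o(1)$. Up to $o(1)$, the Gram matrix is therefore block diagonal with two copies of the leading $q\times q$ block of $B'HB$. Weyl's inequality gives (2.7).

*Step 3: general $f$.* The matrix $\Gamma=(\gamma_{s+t+1})_{s,t\ge0}$ equals $K\Psi$, so $B=\Psi^{-1}\Gamma\Psi^{-1}$. Choose positive cosine polynomials $f_m\to f$ uniformly, and attach the subscript $m$ to the associated objects. Then $\Gamma_m$ has finite rank and $\|\Gamma_m-\Gamma\|\le\sup|f_m-f|$, so $\Gamma$ and $B$ are compact.

Conjugation of functions is bounded on $L_2$, so $\log\psi_m\to\log\psi$ in $L_2$. Hence $1/\psi_m\to1/\psi$ boundedly in measure, and $\Psi_m^{-1}$ and its transpose converge strongly. Together with the compactness of $\Gamma$, this gives $\|B_m-B\|\to0$. The $\xi_j$ for $f_m$ therefore approach those for $f$, uniformly in $j$, $n$ and the model. The same is true of the $\eta_j$, by (2.4) and the bound on $\eta_1$ in Theorem 1(i). This proves (2.7).

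*Step 4: the consequences.* The bound in (i) follows from $0\le H\le I$. If $h\to1$, every limit $\Theta$ in Lemma 4 vanishes at the origin and hence identically. Then $H\to I$ weakly, and $B'HB\to B'B$ in norm by compactness.

Sufficiency in (ii) is part of Theorem 2. For necessity, suppose that $\eta_1\to0$ while $h$ has a positive limit along a subsequence. Take $\Theta$ and $\kappa=I-T_\Theta T_\Theta'$ from Lemma 4, so that $|\Theta(0)|<1$. By (2.7), $B'\kappa B=0$. Since $\kappa\ge0$, we have $\kappa B=0$.

As $f$ is not constant, the range of $B$ contains a vector $c\ne0$. Every such $c$ satisfies $c=\Theta x$, where $x=T_\Theta'c$ lies in the Hardy space $\mathcal H^2$ and $\|x\|\le\|c\|$. A nonzero function in $\mathcal H^2$ is nonzero almost everywhere, and $|\Theta|\le1$, so $|\Theta|=1$ almost everywhere. Also, the range of $K=\Psi B$ lies in $\Theta\mathcal H^2$.

That range is nonzero, and it is invariant under the backward shift because $K$ is a Hankel matrix. It therefore contains some $u$ with $u_0\ne0$, together with $(u-u_0)/z$. It follows that $1=\Theta x$ for some $x\in\mathcal H^2$. Then $\|x\|=1$ and $1=|\Theta(0)x_0|<1$, a contradiction.

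For (iii), Theorem 1(i) supplies a summable bound for $\log(1+\eta_j)$. By (i), the assertion thus holds with the constant $\prod(1-r_j^2)^{-2}$. Since $\Sigma=\Pi\Psi(I+BB')\Psi'\Pi$ and $\Psi$ is lower triangular,

$$\prod_j(1-r_j^2)^{-1}=\lim_n\det(I+\Pi BB'\Pi)=\lim_n e^{-nc_0}\det\Sigma.$$

The strong Szegő theorem states that the last limit is $\exp(\sum_{k\ge1}kc_k^2)$; see Simon (2005, Chapter 6). □

### 2.3 THE CHOICE OF $d$ AND $\lambda$

Raising $d$ lets the PTR estimator exploit more smoothness in the regression curve. It also raises the end leverage. The next result says how far $d$ can be raised without loss of efficiency. Let $L_s$ be the Laguerre polynomials, and define

$$\kappa^\tau_{st}=\int_0^\tau L_s(x)L_t(x)e^{-x}dx,\qquad s,t\ge0,\quad 0\le\tau\le\infty.$$

**Theorem 4.** Consider the PTR estimator with $d+\lambda=o(n)$.

(i) $h\to0$ if and only if $d(d+\lambda)/n\to0$, and $h\to1$ if and only if $d(d+\lambda)/n\to\infty$.

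(ii) If $-\log(1-h)\to\tau\in[0,\infty]$, then $H_{st}\to\kappa^\tau_{st}$ for all $s,t$, and both $\eta_{2j-1}$ and $\eta_{2j}$ converge to the $j$th eigenvalue of $B'\kappa^\tau B$.

For nonconstant $f$, it follows that $\eta_1\to0$ exactly when $d(d+\lambda)=o(n)$. The two kinds of terms interact. With $d\sim n^{1/3}$ and $\lambda\sim n^{3/4}$, either set alone is asymptotically efficient, while together they attain the worst case of Theorem 3.

The matrix $\kappa^\tau$ is the discrete Laguerre kernel, which Borodin and Olshanski (2017) obtain from limits of classical discrete orthogonal polynomials. Here it arises however the terms are divided between polynomials and harmonics.

**Proof.** We may work with the complex span of $V$. Put $\zeta=e^{2\pi i/n}$ and $x_k=\cot(\pi k/n)$, so that $(1-\zeta^k)^{-1}=(1+ix_k)/2$. Continue $v\in V$ to all integers by (2.1), and let $v(z)=\sum_{t=0}^{n-1}v_tz^t$. When $z^n=1$,

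$$(1-z)v(z)=\sum_{t=0}^{n-1}(v_t-v_{t-1})z^t+v_{-1}-v_{n-1}.$$

Induction on the degree of the polynomial part of $v$ gives a polynomial $q$, of degree less than $d$, such that

$$v(\zeta^k)=\tfrac12(1+ix_k)q(x_k)\quad(\lambda<k<n-\lambda),\qquad q(i)=v_{-1}-v_{n-1}. \tag{2.10}$$

A count of dimensions shows that every such $q$ occurs, with arbitrary values of $v(\zeta^k)$ for $|k|\le\lambda$. Now $1-h$ is the squared distance from $e_0$ to $V$. By Parseval's identity it is the minimum of $n^{-1}\sum_{\lambda<k<n-\lambda}|s(x_k)|^2$ over polynomials $s$ of degree at most $d$ with $s(i)=1$.

Take $s$ proportional to the Chebyshev polynomial of degree $d'=2\lfloor d/2\rfloor$ for $[-x_{\lambda+1},x_{\lambda+1}]$. Since $\operatorname{arsinh}(\tan y)\ge y$ on $[0,\pi/2)$, we obtain

$$1-h\le\operatorname{sech}^2\{\pi d'(\lambda+1)/n\}.$$

Also, $h$ is at least the end leverage for the polynomial terms alone. The orthonormal discrete Chebyshev polynomial of degree $j$ has squared end value $(2j+1)n^{-1}\prod_{l=1}^j(n-l)/(n+l)$; see Szegő (1975, Section 2.8). These values telescope, giving

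$$1-h\le\prod_{j=0}^d\frac{n-1-j}{n+j}\le\exp\{-(d+1)^2/(2n)\}.$$

The two bounds show that $h\to1$ when $d(d+\lambda)/n\to\infty$, and that $h\to0$ forces $d(d+\lambda)/n\to0$.

For the converses, let $J$ be the norm of the functional $v\mapsto v_n-v_0$ on $V$. By Lemma 2(iii), $J=\|D/\sqrt{1-h}+He_0\|$, and so

$$(1-h)J^2=h-\alpha^2+(h-2\alpha)(1-h)\ge h-3|\alpha|.$$

Here $\alpha\to0$ by Lemma 2(ii). If $d(d+\lambda)/n\to0$, Lemma 5 gives $J\to0$, and so $h\to0$. If $d(d+\lambda)/n$ is bounded along a subsequence, then so is $J$, and $h$ stays away from one along it. This proves (i).

The case $\tau=\infty$ of (ii) was treated in Step 4 above, since $\kappa^\infty=I$. For finite $\tau$, Lemma 4 shows that $H$ converges weakly to the matrix with generating function

$$\frac{1-\Theta_\tau(z)\Theta_\tau(w)}{1-zw},\qquad \Theta_\tau(z)=\exp\Big\{-\frac\tau2\,\frac{1+z}{1-z}\Big\}.$$

This function vanishes at $\tau=0$, and its derivative in $\tau$ is

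$$\frac{\Theta_\tau(z)\Theta_\tau(w)}{(1-z)(1-w)}=e^{-\tau}\sum_{s,t}L_s(\tau)L_t(\tau)z^sw^t.$$

The limit is therefore $\kappa^\tau$. The last assertion follows from (2.7) and the compactness of $B$. □

### 2.4 EXAMPLES

For first order autoregressive errors, $\psi=(1-\phi z)^{-1}$ with $|\phi|<1$, and the only nonzero row of $B$ is $(\phi,\phi^2,\dots)$, in position zero. Theorem 1 gives $\eta_3=0$. For any PT models with $p=o(n)$, Theorem 3 gives

$$\eta_1,\ \eta_2=\frac{\phi^2}{1-\phi^2}\,h+o(1).$$

With $\phi=0.8$ the largest variance ratio is about $1+1.78h$, which never exceeds $2.78$. By comparison, the Kantorovich bound is $\{(1+\phi^2)/(1-\phi^2)\}^2\approx20.8$. An unrestricted design with $p=o(n)$ can approach that value in all $p$ directions at once.

For moving average errors, $\psi=1+bz$ with $|b|<1$, and the only nonzero column of $B$ has generating function $b/(1+bz)$. Again $\eta_3=0$. For the PTR estimator with $d+\lambda=o(n)$, Theorem 4 gives

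$$\eta_1,\ \eta_2=\frac{b^2}{1-b^2}\Big\{1-(1-h)^{(1-b)/(1+b)}\Big\}+o(1).$$

## 3. OTHER ERROR PROCESSES

We now allow $f$ to be unbounded. Suppose that the covariances are completely monotone, in the sense that

$$\gamma_k=\int_{[0,1)}x^{|k|}\,\nu(dx) \tag{3.1}$$

for a finite nonzero measure $\nu$. This class contains the fractional ARIMA$(0,\vartheta,0)$ processes with $0<\vartheta<1/2$, with or without added white noise.

**Theorem 5.** There is an absolute constant $C$ such that, for every covariance (3.1), every $n$, every PT model and every $0<\varepsilon\le1$,

$$\#\{j:\eta_j>\varepsilon\}\le C\log(2n/\varepsilon)\log(2/\varepsilon),\qquad\text{and}\qquad\sum_j\rho_j^2\le C\log n.$$

The average of the $p$ relative efficiencies is thus at least $1-C(\log n)/p$. The inefficiency found by Yajima (1988) becomes negligible on average once $p/\log n\to\infty$. For fractional errors $\|\Sigma\|=O(n^{2\vartheta})$, so (2.6) bounds the excess risk of every PT smoother by a multiple of $n^{2\vartheta-1}\log n$. Apart from the logarithm, this is the order of the variance of the sample mean.

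**Proof.** We approximate $f$ by the standard device of Gaussian quadrature on dyadic intervals. Put $u=\sin^2(\theta/2)$ and $s=\{(1-x)/(1+x)\}^2$. Mixing autoregressive spectra gives

$$f=\int_{(0,1]}\frac{\tilde\nu(ds)}{u+s(1-u)}$$

for a finite measure $\tilde\nu$. Let $N=\lceil2\log_2(4n/\varepsilon)\rceil$, $l=\lceil\log_9(4/\varepsilon)\rceil$ and $u_0=2^{-N}$. Divide $(0,1]$ into $(0,u_0]$ and the $N$ dyadic intervals above it. On each, replace $\tilde\nu$ by a positive measure on at most $l$ points of the interval, with the same moments through order $2l-1$. The result is an ARMA$(k,k)$ density $g$ with $k=l(N+1)$.

Let $c$ be the midpoint of one of the intervals. The Taylor polynomial of degree $2l-1$ of $s\mapsto\{u+s(1-u)\}^{-1}$ about $c$ equals that function times $1-r^{2l}$, where

$$r=\frac{(c-s)(1-u)}{u+c(1-u)}.$$

When $u\ge u_0$ we have $|r|\le1/3$ on each interval. For these $u$, both $f/g$ and $g/f$ are therefore at least $1-9^{-l}\ge1-\varepsilon/4$.

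Now let $a\in\mathbb R^n$ have coordinates summing to zero, and write $a=(1-z)b$. Then $a'\Sigma a=(2\pi)^{-1}\int4uf|b|^2d\theta$. The set $\{u<u_0\}$ has normalized measure at most $\sqrt{u_0}$, and $|b|^2\le n\|b\|^2$. So this set carries at most a fraction $n\sqrt{u_0}\le\varepsilon/4$ of $\int|b|^2$. Since $uf$ and $ug$ are nondecreasing in $u$, it carries at most the same fraction of $a'\Sigma a$ and of $a'\Sigma_ga$.

Each of these two quadratic forms is thus at least $(1-\varepsilon/4)^2\ge1-\varepsilon/2$ times the other. Lemma 1, with $c=1$ and $e^{-\delta}=1-\varepsilon/2$, gives $\eta_{2k+3}\le\varepsilon^2\le\varepsilon$. This is the first assertion. The second follows by integrating over $\varepsilon\in(0,1)$, since $\rho_j^2\le\min(\eta_j,1)$. □

## 4. SUMMARY AND CONCLUSIONS

We have evaluated the cost of fitting a growing polynomial–trigonometric model by ordinary least squares when the errors are stationary. For a continuous positive spectrum and $p=o(n)$, the cost arises at the two ends of the sample. It is negligible when the end leverage is small, and it is asymptotically bounded by the dependence between the past and the future of the errors. Since $h$ is a routine regression diagnostic, the criterion can be checked without estimating the spectrum.

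The results concern equally spaced data and models that are not selected from the responses. They compare true variances, so the usual standard errors still need adjustment for correlation. When $p$ is proportional to $n$ we have the bounds of Theorem 1 and the criterion of Theorem 2, but no limit formula. For long memory errors we have upper bounds only.

## APPENDIX

Let $A(z)$ be the real monic polynomial of degree $p$ whose zeros are the points $e^{\pm i\omega}$, each distinct point having multiplicity $m_\omega$. The functions (2.1) form a basis of solutions of the recurrence $\sum_kA_kv_{t+k}=0$. Hence

$$W=\{Aq:\ \deg q<n-p\}.$$

Since $A_0\ne0$, we have $h<1$, and (2.5) is well defined. Moreover $W\ominus F=\{w\in W:w_0=0\}$ and $W\ominus G=\{w\in W:w_{n-1}=0\}$, so

$$W\ominus F=z(W\ominus G). \tag{A.1}$$

**Lemma 1.** Let $g$ be an ARMA$(k,k)$ density. Suppose that $e^{-\delta}a'\Sigma_ga\le a'\Sigma a\le e^{\delta}a'\Sigma_ga$ for all $a$ in a subspace $U\subset\mathbb R^n$ of codimension $c$. Then $\eta_{2k+2c+1}\le\sinh^2\delta$.

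**Proof.** Write $g=g_1/g_2$, with $g_1$ and $g_2$ cosine polynomials of degree at most $k$. The space $W_0=\{Az^kg_2q:\deg q<n-p-2k\}$ has codimension at most $2k$ in $W$, and $gW_0\subset W$. Thus $v'\Sigma_gw=0$ for $v\in V$ and $w\in W_0$.

The rest is Wielandt's argument. Take $v\in V\cap U$ and $w\in W_0\cap U$ with $v'\Sigma v=w'\Sigma w=1$, and put $\rho=v'\Sigma w$. The vectors $v+w$ and $v-w$ have equal $\Sigma_g$-norms, so $(1+\rho)/(1-\rho)\le e^{2\delta}$, or $\rho\le\tanh\delta$. The codimensions of the two subspaces in $V$ and $W$ total at most $2k+2c$. The minimax principle gives $\rho_{2k+2c+1}\le\tanh\delta$, which is the assertion. □

The first identity below is a form of the Christoffel–Darboux, or Gohberg–Semencul, formula.

**Lemma 2.** Every PT model has the following properties.

(i) $Q-zQz^{-1}=F\otimes F-zG\otimes zG$. Hence

$$Q_{st}=\sum_{i\ge0}(F_{s-i}F_{t-i}-G_{s-i-1}G_{t-i-1}),\qquad\text{and}\qquad H_{tt}\le2h.$$

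(ii) $\sum_t tF_t^2=p/2$. Also $1-\alpha^2\ge(n-p)^2/n^2$ and $1-\langle F,G\rangle^2\ge(n-p-1)^2/n^2$.

(iii) $HzQ=D\otimes G$, $\|D\|^2=h-\alpha^2$ and $D_0=-\alpha\sqrt{1-h}$. The continuation of $v\in V$ satisfies $v_n=-\langle D,v\rangle/\sqrt{1-h}$.

(iv) $F(z)\ne0$ for $|z|<1$.

**Proof.** By (A.1), $Q-F\otimes F=z(Q-G\otimes G)z^{-1}$. This is the identity in (i), and summing along diagonals gives $Q_{st}$. For $0\le t<n$ it follows that $Q_{tt}\ge F_0^2-\sum_{s<n-1}G_s^2=1-2h$.

Let $m=\sum tF_t^2$. Multiply $Q_{tt}-Q_{t-1,t-1}=F_t^2-G_{t-1}^2$ by $t$ and sum over all integers. The left side gives $-\operatorname{tr}Q=p-n$. Since $G=RF$, the right side gives $m-(n-m)$. Thus $m=p/2$. For unit vectors $a,b$ supported on $0\le t\le n$,

$$\Big|\sum_t(t-n/2)(a_t^2-b_t^2)\Big|\le\frac n2\|a-b\|\,\|a+b\|=n\sqrt{1-\langle a,b\rangle^2}.$$

Applying this to the pairs $(zG,F)$ and $(G,F)$ completes (ii).

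The first assertion of (iii) follows from (A.1). That relation also shows that $zG\perp W\ominus F$, so $QzG=\alpha F$. The only coordinate of $zG$ outside $0,\dots,n-1$ is $(zG)_n=\sqrt{1-h}$, and $(zG)_0=0$. This gives $\|D\|^2$ and $D_0$. The translate $(v_1,\dots,v_n)$ belongs to $V$ and is therefore orthogonal to $G$. Hence $\langle v,zG\rangle+v_n\sqrt{1-h}=0$.

Finally, $F$ maximizes $|w(0)|/\|w\|$ over the complex span of $W$. If $F(a)=0$ with $0<|a|<1$, then $F(z)(1-\bar az)/(z-a)$ lies in that span, because $A(a)\ne0$. It has the same norm as $F$ and a larger modulus at the origin, which is impossible. □

**Lemma 3.** If $p/n\to0$, then $\langle z^kF,F\rangle\to0$ for each $k\ne0$. Moreover, $Q(aF)=(P_+a)F+o(1)$ for each fixed $a$ with absolutely summable coefficients.

**Proof.** By Lemma 2(ii), $F$ is left-sided, so $\langle z^kF,G\rangle\to0$ for every $k$. Put $\beta_k=\langle z^kF,F\rangle=\beta_{-k}$. Applying Lemma 2(i) to $z^kF$ gives

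$$Qz^kF-zQz^{k-1}F=\beta_kF+o(1). \tag{A.2}$$

The case $k=0$ shows that $Qz^{-1}F\to0$. If $Qz^kF\to0$ for some $k<0$, then $\beta_k=\langle Qz^kF,F\rangle\to0$, and (A.2) gives $Qz^{k-1}F\to0$. Thus $Qz^kF\to0$ for all $k<0$, and $\beta_k\to0$ for all $k\ne0$. Upward induction in (A.2) now gives $Qz^kF=z^kF+o(1)$ for $k\ge0$. The statement for general $a$ follows by dominated convergence, since $\|z^kF\|=1$. □

**Lemma 4.** Let $p/n\to0$. Every subsequence has a further subsequence along which $F_t\to\Theta_t$ for all $t$, and $H$ converges weakly on the half line to $\kappa=I-T_\Theta T_\Theta'$, where $T_\Theta=(\Theta_{s-t})_{s,t\ge0}$. The function $\Theta(z)=\sum\Theta_tz^t$ is bounded by one in the unit disc, satisfies $\Theta(0)=\lim\sqrt{1-h}$, and is either free of zeros there or identically zero.

If, in addition, the largest frequency tends to zero and $-\log(1-h)\to\tau<\infty$, then $\Theta=\Theta_\tau$.

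**Proof.** Choose the subsequence by a diagonal argument. Lemma 2(i) gives entrywise convergence of $H$, which is weak convergence because $\|H\|\le1$. Since $\kappa\ge0$, the operator $T_\Theta$ is a contraction, and so $|\Theta|\le1$. The convergence $F(z)\to\Theta(z)$ is locally uniform in the disc. The statement on zeros then follows from Lemma 2(iv) and Hurwitz's theorem.

For the last assertion, let $M$ be the translation $(Mv)_t=v_{t+1}$ on $V$. Its eigenvalues are the $e^{\pm i\omega}$. Since $\|Mv\|^2=\|v\|^2-v_0^2+v_n^2$, Lemma 2(iii) bounds its squared Hilbert–Schmidt norm by $p+h/(1-h)$. In a Schur triangular form of $M$, the diagonal part is thus $I+o(1)$, and the remaining part has bounded Hilbert–Schmidt norm. Examining fixed corners of $(M-I)H$ and passing to the limit, we obtain

$$\sum_{s,t\ge0}(\kappa_{s+1,t}-\kappa_{st})^2<\infty. \tag{A.3}$$

As $i\to\infty$, $\kappa_{s+i,t+i}$ tends to the Fourier coefficient of $1-|\Theta|^2$ of order $s-t$. By (A.3) these coefficients are all equal, and hence zero. So $\Theta$ is inner, and $\kappa$ is the projection onto $\mathcal H^2\ominus\Theta\mathcal H^2$.

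By (A.3), the backward shift on this space is the identity plus a compact operator. It has no eigenvalue of modulus one, so its spectrum can meet the unit circle only at $1$. The Livšic–Moeller theorem (Nikolski (1986, Lecture III)) states that $\Theta$ continues analytically across every point of the circle whose conjugate lies outside this spectrum. Thus $\Theta$ is a zero-free inner function whose singular measure is concentrated at $1$. Since $\Theta(0)=e^{-\tau/2}$, it equals $\Theta_\tau$. □

**Lemma 5.** For the PTR estimator with $\lambda+20d\le n/4$, put $\Omega_0=320\,d(d+\lambda)/n$. Then

$$J\le4\sqrt{\pi\Omega_0}\,\sum_{j\ge0}\Omega_0^{\,j}\sqrt{(j+1)/j!}.$$

**Proof.** We may assume that $d\ge1$, since otherwise $J=0$. By reflection and (2.10), it suffices to bound $|q(i)|/\|v\|$. Set

$$\Lambda=\lambda+20d,\qquad X=x_\Lambda,\qquad\Omega=4d/X,\qquad\beta=8d/X^2,\qquad y(x)=q(x)e^{-\beta x^2/2}.$$

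Then $\Omega\le16d\Lambda/n\le\Omega_0$. Norms of functions are taken in $L_2(\mathbb R)$. If $\varphi$ is $e^{-\beta x^2/2}$ times a polynomial of degree less than $j$, its expansion in Hermite functions gives

$$\|\varphi'\|^2+\beta^2\|x\varphi\|^2\le2j\beta\|\varphi\|^2.$$

Therefore

$$\int_{|x|>X}|y|^2\le\tfrac14\|y\|^2,\qquad\|y^{(j)}\|\le\Omega^j\sqrt{j!}\,\|y\|. \tag{A.4}$$

The nodes $x_k$, $\Lambda\le k\le n-\Lambda$, divide $[-X,X]$ into intervals $I$. Let $x_I$ be an endpoint of $I$ of largest modulus, so that no node is used twice. By the mean value theorem $|I|\le\pi(1+x_I^2)/n$, and hence

$$\Omega|I|\le\frac{8\pi d}{n\sin(2\pi\Lambda/n)}\le\frac{2\pi d}{\Lambda}\le\frac{\pi}{10}.$$

On each interval, $\|y-y(x_I)\|_{L_2(I)}\le|I|\,\|y'\|_{L_2(I)}$. With (A.4) this gives

$$\Big(\sum_I|I|\,|y(x_I)|^2\Big)^{1/2}\ge\Big(\frac{\sqrt3}2-\frac\pi{10}\Big)\|y\|\ge\frac12\|y\|.$$

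By (2.10) and Parseval's identity,

$$\|y\|^2\le\frac{4\pi}n\sum_{\lambda<k<n-\lambda}(1+x_k^2)|q(x_k)|^2\le16\pi\|v\|^2.$$

Finally, $|y^{(j)}(0)|^2\le\|y^{(j)}\|\,\|y^{(j+1)}\|\le\Omega^{2j+1}(j+1)!\,\|y\|^2$ by (A.4). Since $|q(i)|\le|y(i)|$, summing the Taylor series of $y$ about the origin completes the proof. □
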